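# Critical Dimension of Random Side Subspaces in Low Rank Tensor Completion: Algorithm and Low-Degree Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A subspace trained on auxiliary data contains noisy copies of some latent factors of a tensor, hidden among irrelevant directions. We determine how many irrelevant directions can be tolerated when they are uniformly random. We consider $n\times\cdots\times n$ tensors of fixed order $D\ge3$ that are sums of fixed-rank Tucker components. The factor rows have random signs, and the factors and cores satisfy moment and nondegeneracy conditions. Each component has in each mode an explicit critical ratio $\kappa^*$, given by fourth moments of its factor and by the quality of sharing. If, for every component, the subspace dimension $K$ satisfies $\lim K/n<\kappa^*$ in all but $h$ modes, a polynomial-time algorithm attains vanishing relative error from $\tilde O(n^{\max(1,h/2)})$ noisy entries. If some component has $\lim K/n>\kappa^*$ in $h\ge3$ modes, tests of polylogarithmic degree need $\tilde\Omega(n^{h/2})$ entries for a detection problem that reduces to completion. For fully shared Gaussian factors and a generic $r\times\cdots\times r$ core, $\kappa^*=(r+1)/(r+2)$. Below this ratio $\tilde O(K)$ entries suffice, and above it the low-degree barrier is $n^{D/2}$, as without side information.**

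***Index Terms*—tensor completion, subspace information, sample complexity, computational threshold, phase retrieval, low-degree polynomials**

## I. Introduction

Low rank tensor completion asks for an $n\times\cdots\times n$ array of order $D$ from a few random entries. For bounded tensors of fixed rank, about $n$ entries suffice statistically [2]. The standard polynomial-time methods need about $n^{D/2}$ [3], [4], and there is evidence that this cannot be avoided under noise [5].

Auxiliary data may close this gap. Long, Zhu, Liu, Comon and Liu [1] train a $K$-dimensional subspace for each mode and model the tensor as a shared component plus an unshared one. They ask how the effect of the subspaces on sample complexity should be measured. Their answer is a generalization bound in which the Frobenius norms of the components are held fixed. For a tensor with entries of order one, the squared norm is of order $n^D$. Their bound therefore leaves three questions open.

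- How large and how inexact may a trained subspace be before it stops helping?
- In how many modes is it needed?
- Does it help to recover the part of the tensor that is not shared?

We answer these questions for random side subspaces, under the conditions of Section III-A and with hardness understood in the low-degree sense. One might expect the subspaces simply to replace $n^{D/2}$ by $K^{D/2}$, so that $K=n/2$ would save a constant factor. In fact, for fully shared Gaussian factors and a generic cubical core, $K=n/2$ removes the entire gap. The exponent of the sample complexity jumps at a critical value of $K/n$.

The reason is that squared entries reveal every factor row up to its sign, from nearly $n$ samples. Only the signs are hard. Once the magnitudes are known, finding the signs inside the side subspace is a phase retrieval problem, and a slight correlation with them is enough to complete the tensor.

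### A. Contributions

1) We give a polynomial-time algorithm that uses subspaces of any relative dimension below $\kappa^*$ (Theorem 1). It needs no initial point, and its error vanishes even when sharing is partial or inexact.
2) We prove a low-degree testing bound with the same $\kappa^*$ and, for $h\ge3$, the same exponent $h/2$ (Theorem 2). The two results match for every admissible choice of the unsigned factor rows.
3) For fully shared Gaussian factors and $K\le n/\log^3n$, we show that $\tilde O(K)$ entries suffice (Theorem 3).

### B. Paper organization

Section II collects tools and earlier work. Section III presents the model, the algorithm and the theorems. Section IV evaluates them in the four sharing patterns of [1], and Section V concludes. The proofs are in the appendices.

## II. Notations and preliminaries

### A. Notations

TABLE I. MAIN SYMBOLS.

| Symbol | Meaning |
|---|---|
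| $[\![\mathcal G;X_1,\dots,X_D]\!]$ | Tucker product $\mathcal G\times_1X_1\cdots\times_DX_D$ |
| $G_{(d)}$ | mode-$d$ unfolding of $\mathcal G$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, Frobenius norm |
| $\otimes$, $\circ$ | Kronecker product, entrywise product |
| $\operatorname{avg}$ | average over $i\in\{1,\dots,n\}$ |
| $[u]_\tau$ | $u$ with its entries clipped to $[-\tau,\tau]$ |
| $P_V$ | orthogonal projector onto $V$ |

Constants $c,C>0$ do not depend on $n$. The symbols $\tilde O,\tilde\Omega$ hide powers of $\log n$. Limits of random quantities are in probability, and "w.h.p." means with probability $1-o(1)$.

### B. Preliminaries on spectral estimates

We use two elementary facts. First,
$$\operatorname{avg}u_i^2\le1\quad\Longrightarrow\quad\operatorname{avg}|u_i-[u_i]_\tau|\le1/\tau.\tag{1}$$
Second, let $\Sigma\succeq cWW^T$ have rank at most $p$, and let $\|\hat\Sigma-\Sigma\|\le\varepsilon$. If $V$ is spanned by the top $p$ left singular vectors of $\hat\Sigma$, then $\|(I-P_V)\Sigma\|\le2\varepsilon$, and hence
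$$\|(I-P_V)W\|^2\le2\varepsilon/c.\tag{2}$$

**Definition 1 (Gram estimate).** Consider $2m$ i.i.d. triples $(i,j,z)$, with $(i,j)$ uniform on $[n]\times[n']$. Put $Y_{ij}=\mathbb E[z\mid i,j]/\sqrt{nn'}$. Form $\hat Y=(\sqrt{nn'}/m)\sum z\,e_ie_j^T$ from the first half and $\hat Y'$ from the second. The Gram estimate is $\hat Y'\hat Y^T$.

The next lemma is a version of the estimates in [3], [4].

**Lemma 1.** Let $n'=n^{k-1}$ with $k\ge2$ fixed, and let $|z|\le\bar z=\tilde O(1)$. If $m\ge n^{k/2}\log^Cn$ with $C$ large enough, then w.h.p. $\|\hat Y'\hat Y^T-YY^T\|\le\log^{-5}n$.

**Lemma 2.** Fix $\kappa\in(0,1)$, $\theta,\hat w>0$ and $r$. Let $P_0$ project onto a uniformly random subspace of $\mathbb R^n$ of dimension $(\kappa+o(1))n$, and put $\mathbf J_0=(P_0-\kappa I)\otimes I_r$. Let $\mathbf E=\operatorname{diag}(\hat E_1,\dots,\hat E_n)$ have deterministic symmetric $r\times r$ blocks with
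$$\|\hat E_i\|\le1/\theta,\qquad\operatorname{avg}\hat E_i=0,\qquad\|\operatorname{avg}\hat E_i\otimes\hat E_i\|\le\hat w.$$
Suppose that every value taken by the blocks is taken at least $\theta n$ times.

(i) For fixed $\ell\ge1$, $\|(\mathbf J_0\mathbf E)^\ell\|\le C\ell\,(\kappa(1-\kappa)\hat w)^{\ell/2}+o(1)$, with $C$ independent of $\ell$.

(ii) Let $\mathbf W$ be a fixed alternating product of $\mathbf J_0$ and $\mathbf E$ that contains $\mathbf J_0$. Then $u^T\mathbf Wv\to0$ for deterministic $u,v$ of bounded norm.

*Proofs:* See Appendix A.

### C. Related works

*1) Completion with side information:* Yu and Xi [6] obtain $n^{1+\varepsilon}$ samples when each mode comes with an explicit vector correlated with the factors. Li and Ng [7] obtain $\tilde O(n)$ samples at order three from an accurate subspace in one mode. Its dimension equals the rank, and its inaccuracy remains in their error bound. Budzinskiy and Zamarashkin [8] allow larger subspaces that contain the factors, and prove local convergence. None of these results gives recovery from scratch when $K$ is proportional to $n$. In that regime a typical vector of the subspace has correlation $O(n^{-1/2})$ with the factors. Our third step uses the contraction idea of [6].

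*2) Phase retrieval and planted vectors:* Maillard et al. [9] derived from state evolution the weak recovery ratio $n/K=3/2$ for real phase retrieval with a column-orthogonal matrix. This is the reciprocal of our $\kappa^*$ for one fully shared Gaussian direction, so that number is theirs. Our second step is inspired by linearized message passing [10], [11]. We analyze it for deterministic vector-valued rows whose magnitudes are only approximately known, in an unknown basis. Our Hermite calculation follows the approach of Mao and Wein [12]. We add a rescaling that makes it sharp at proportional dimension, and a joint treatment of subspaces and sampled entries. See [13] for the low-degree method.

## III. Proposed method

### A. Model development

*1) Tensor:* Fix $D\ge3$ and cores $\mathcal G_b\in\mathbb R^{r_{b1}\times\cdots\times r_{bD}}$, $b=1,\dots,B$, whose unfoldings have full row rank. Let
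$$\mathcal T=\sum_{b=1}^B\mathcal T_b,\qquad\mathcal T_b=[\![\mathcal G_b;X_{b1},\dots,X_{bD}]\!].\tag{3}$$
This covers Tucker tensors, CP tensors and the two-component model of [1]. Put $R_d=\sum_br_{bd}$.

Row $i$ of $X_{bd}\in\mathbb R^{n\times r_{bd}}$ is $x_{bdi}=s_{bdi}\bar x_{bdi}$. The $s_{bdi}$ are independent uniform signs, and the $\bar x_{bdi}$ are unknown deterministic vectors. For a constant $\mu$, we use two conditions.

- **(A1)** For all $b,d$: $\|\operatorname{avg}x_{bdi}x_{bdi}^T-I\|\le n^{-1/3}$ and $\operatorname{avg}\exp(\|x_{bdi}\|/\mu)\le2$.
- **(A2)** For all $d$ and all symmetric $M_b$: $\operatorname{avg}\big(\sum_bx_{bdi}^TM_bx_{bdi}\big)^2\ge\mu^{-1}\sum_b\|M_b\|_F^2$.

Neither condition depends on the signs. Factors with i.i.d. standard Gaussian entries, which we call Gaussian factors, satisfy both w.h.p.

*2) Observations:* We see $m$ independent pairs $(\omega,y)$. Here $\omega$ is uniform on $[n]^D$ and $y=\mathcal T(\omega)+\sigma g$, with $g\sim N(0,1)$ and $0\le\sigma\le\log^\mu n$.

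*3) Subspaces:* Fix symmetric sharing matrices $0\preceq\Gamma_{bd}\preceq I$. The relevant atoms are the columns of
$$\Xi_{bd}=X_{bd}\Gamma_{bd}+Z_{bd}(I-\Gamma_{bd}^2)^{1/2}.\tag{4}$$
We are given only the projector $P_d$ onto the column space of the $n\times K_d$ matrix $[\Xi_{1d},\dots,\Xi_{Bd},N_d]$. All $Z_{bd}$ and $N_d$ are independent standard Gaussian matrices, and $K_d/n\to\kappa_d\in[0,1]$.

Thus $\Gamma=I$ is full sharing and $\Gamma=0$ is no sharing. A projector $\Gamma$ shares some directions only, and $\Gamma=\gamma I$ is inexact sharing with correlation $\gamma$.

**Definition 2 (critical ratio).** For a pair $(b,d)$, let $E_i=\Gamma_{bd}(x_{bdi}x_{bdi}^T-I)\Gamma_{bd}$ and
$$w_{bd}=\lim_{n\to\infty}\|\operatorname{avg}E_i\otimes E_i\|,\qquad\kappa^*_{bd}=\frac{w_{bd}}{1+w_{bd}}.\tag{5}$$
We assume that the limit exists. Mode $d$ is *informative* for component $b$ if $\kappa_d<\kappa^*_{bd}$. It is *uninformative* if $\kappa_d>\kappa^*_{bd}$ or $\Gamma_{bd}=0$.

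**Definition 3 (regular mode).** Define linear maps $\Phi_b^{dd'}$ between spaces of symmetric matrices by
$$\|\mathcal G_b\times_dx^T\times_{d'}x'^T\|_F^2=\langle xx^T,\Phi_b^{dd'}(x'x'^T)\rangle.$$
Mode $d$ is *regular* for $b$ if $\sum_{d'\ne d}\Phi_b^{dd'}(\Phi_b^{dd'})^T\succ0$.

All modes of a rank-one component are regular. If $r_{bd}=r_{bd'}$ for some $d'\ne d$, then mode $d$ is regular for a generic core. Indeed, $\det\Phi_b^{dd'}$ is a polynomial in the core, and it equals one when the only nonzero $(d,d')$ slice is the identity.

### B. Solutions

The algorithm is given $\sigma$, the ranks, an integer $h\le D$, and constants $\kappa_0,\eta,\ell$. Put $k=\max(2,h)$ and $\tau=\log^4n$. Any subspace of dimension below $\kappa_0n$ is first enlarged to dimension $\lceil\kappa_0n\rceil$ with Gaussian directions.

*1) Learn the magnitudes:* For each $d$, sum over $d'\ne d$ the Gram estimates of the triples $(\omega_d,\omega_{d'},y^2-\sigma^2)$. Let $f_1,\dots,f_p$ be the top $p=\sum_br_{bd}(r_{bd}+1)/2$ left singular vectors, multiplied by $\sqrt n$.

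*2) Find probes:* For each $d$ and each $r\in\{r_{1d},\dots,r_{Bd}\}$, fix a finite $\eta$-net $\mathcal N$ of the Frobenius ball of radius $1/\eta$ in the symmetric $r\times r$ matrices. For every choice of $C_0,\dots,C_p\in\mathcal N$, construct blocks $\hat E_i$ as follows.

- Round each $C_0+\sum_lf_l(i)C_l$ to a nearest point of $\mathcal N$.
- Replace the values used fewer than $\eta^4n/|\mathcal N|$ times by the most frequent value.
- Subtract the average.

With $\mathbf E=\operatorname{diag}(\hat E_i)$, form the following matrix on $\mathbb R^n\otimes\mathbb R^r$:
$$\mathbf M=(\mathbf J\mathbf E)^\ell,\qquad\mathbf J=\Big(P_d-\frac{K_d}nI\Big)\otimes I_r.\tag{6}$$
Reshape its top $\ell R_dr$ left singular vectors as $n\times r$ matrices. For every column $u$ of these matrices and every $l$, add $[\sqrt n\,u]_\tau\circ[f_l]_{\tau^2}$ to a list of *probes* for mode $d$.

*3) Update the factor spaces:* For each $d$, sum the Gram estimates of
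$$\Big(\omega_d,\ (\omega_{d'})_{d'\in S\setminus\{d\}},\ y\prod_{d'\notin S}g_{d'}(\omega_{d'})\Big)\tag{7}$$
over all sets $S\ni d$ of $k$ modes and all choices of probes $g_{d'}$. Let $V_d$ be spanned by the top $R_d$ left singular vectors $v$ of the sum. When all modes are done, add the vectors $[\sqrt n\,v]_\tau$ to the respective lists.

*4) Project:* From a batch of $m'$ samples, form the tensor $\tilde{\mathcal T}=(n^D/m')\sum y\,e_\omega$, where $e_\omega$ is the indicator of entry $\omega$. Return $\hat{\mathcal T}=[\![\tilde{\mathcal T};P_{V_1},\dots,P_{V_D}]\!]$.

> **Algorithm 1: Completion with large side subspaces**
>
> **Input:** $P_1,\dots,P_D$ and the samples, split into four equal batches.
> 1. Run Step 1 on the first batch, and then Step 2.
> 2. Run Step 3 on the second batch, and again on the third.
> 3. Run Step 4 on the fourth batch.
>
> **Output:** $\hat{\mathcal T}$ in Tucker form.

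### C. Computational complexity analysis

The algorithm computes a bounded number of Gram estimates, and a bounded number of products and SVDs of matrices of size $O(n)$. Its cost is $O(m^2+n^3)$ operations. The hidden constant grows quickly with the ranks and near the threshold, because of the enumeration in Step 2.

### D. Effect of subspace information on sample complexity

**Theorem 1.** Assume (A1) and (A2). Suppose that every component has at least $D-h$ modes that are both informative and regular for it. There are constants $\kappa_0,\eta,\ell,C$ such that Algorithm 1, run with
$$m=\lceil n^{\max(1,h/2)}\log^Cn\rceil$$
samples, satisfies $\|\hat{\mathcal T}-\mathcal T\|_F/\|\mathcal T\|_F\to0$.

*Proof:* See Appendix B.

For the converse, fix a component $b$ and a set $S$ of modes. Reveal the cores, the vectors $\bar x$, and all signs and atoms except $s_{bdi}$, $\Xi_{bd}$ and $N_d$ for $d\in S$. All probabilities are now conditional on the revealed data. For $d\in S$, present the remaining atoms through a randomly mixed basis
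$$H_d=[\rho_d\,\Xi_{bd},\ N_d]\,O_d^T,\qquad\rho_d=(1+w_{bd})^{-1/2},\tag{8}$$
where the $O_d$ are independent Haar orthogonal matrices. Every $P_d$ can be computed from these data. The scale $\rho_d$ does not change $P_d$, but this choice of it makes the bound sharp.

Let $\mathbb P$ be the joint law of $(H_d)_{d\in S}$ and the samples. Let $\mathcal T'=\mathcal T-\mathcal T_b$, and let $\bar{\mathcal T}_b$ be $\mathcal T_b$ with the hidden signs set to $+1$. Under the null law $\mathbb Q$, the $H_d$ are independent standard Gaussian matrices and, independently of them,
$$y=\mathcal T'(\omega)+\epsilon\,\bar{\mathcal T}_b(\omega)+\sigma g,$$
with a fresh uniform sign $\epsilon$ for each sample.

A statistic has *degree at most $L$* if it is a finite sum of terms, each the product of a polynomial of degree at most $L$ in the $H_d$ and a square-integrable function of at most $L$ samples. It may depend arbitrarily on the revealed data.

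**Theorem 2.** Assume (A1) and $\sigma>0$. Let $S$ consist of $h\ge3$ modes that are uninformative for $b$.

(a) There are $c,C>0$ such that, for large $n$, $1\le L\le n/\log^8n$ and
$$m\le c\,n^{h/2}/L^{h/2-1},$$
every statistic $f$ of degree at most $L$ satisfies $|\mathbb E_{\mathbb P}f|\le C(\mathbb E_{\mathbb Q}f^2)^{1/2}$.

(b) Fix $\delta>0$. Suppose that a polynomial-time estimator attains $\|\hat{\mathcal T}-\mathcal T\|_F^2\le(1-\delta)\|\mathcal T_b\|_F^2$ w.h.p. from $m$ samples. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error from $m+n$ samples.

*Proof:* See Appendix C.

Part (a) is the usual criterion for low-degree hardness [13]. Suppose that (A1) and (A2) hold, and that every mode is regular and either informative or uninformative for every component. The two theorems then give the sample exponent
$$\max\Big(1,\ \tfrac12\max_b\#\{d:\ d\text{ is uninformative for }b\}\Big),\tag{9}$$
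with a matching low-degree bound whenever it exceeds one.

Small, fully shared subspaces allow fewer than $n$ samples.

**Theorem 3.** Let the factors be Gaussian, let all $\Gamma_{bd}=I$, and let $K=\max_dK_d\le n/\log^3n$. A polynomial-time algorithm attains vanishing relative error from $K\log^Cn$ samples.

*Proof:* See Appendix D.

## IV. Consequences

### A. Results on four sharing patterns

For a rank-one component, $w=\gamma^4(\lim\operatorname{avg}x_i^4-1)$. With full sharing, $\kappa^*$ is therefore one minus the reciprocal of the kurtosis. Uneven factors tolerate larger subspaces than flat ones.

For Gaussian factors, Wick's formula shows that the operator in (5) tends to $M\mapsto\Gamma^2M^T\Gamma^2+\operatorname{tr}(\Gamma^2M)\Gamma^2$. If $q\ge1$ directions are shared with correlation $\gamma$, this gives
$$\kappa^*=\frac{(q+1)\gamma^4}{1+(q+1)\gamma^4}.\tag{10}$$
We apply (10) to the four patterns considered in [1].

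*1) Partially shared subspace information:* If one component is shared in no mode, Theorem 2 applies with $h=D$, however good the subspaces are for the other components. The outcome changes when shared and unshared directions interact through one generic $r\times\cdots\times r$ core. One exactly shared direction in each of $D-2$ modes, with $\kappa_d<2/3$, then gives the whole tensor from $\tilde O(n)$ entries.

*2) Both fully and partially shared subspace information:* Let $D=3$, and let the two parts have the same fully shared factors in modes 1 and 2. They form one component of ranks $(r,r,r')$. For a generic core with $r'\le r^2$, $\tilde O(n)$ entries suffice once $\kappa_1<(r+1)/(r+2)$.

*3) Fully shared subspace information:* Let all $K_d=K$. The critical ratio is $(r+1)/(r+2)$ for a generic $r\times\cdots\times r$ core, and $2/3$ for a CP tensor of any fixed rank. Below it, Theorems 1 and 3 give $\tilde O(K)$ entries. Above it, Theorem 2 applies with $h=D$.

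*4) No shared subspace information:* Formula (9) returns the known exponent $D/2$.

### B. Discussions

Theorem 2 concerns low-degree tests. It is not a lower bound against all polynomial-time algorithms. Gaussian elimination can exploit nearly noiseless parities, and lattice reduction can exploit exact linear relations [14]. We therefore offer it as evidence of general hardness only when $\|\Gamma_{bd}\|<1$ and $\sigma$ is at least of the order of the largest entry of $\mathcal T_b$. Both Theorems 1 and 2 cover that regime.

We do not treat growing ranks, exact recovery, structured irrelevant atoms, or the critical case $\kappa_d=\kappa^*_{bd}$.

## V. Conclusions

In the random subspace model, the effect of subspace information is measured by the ratio (5). Under our nondegeneracy conditions, each mode below this ratio removes a factor $\sqrt n$ from the sample cost of a component, until the cost is nearly linear. Modes above it leave the low-degree exponent unchanged. Shared directions help to recover unshared directions of the same regular component, but they do not lower the low-degree barrier for a separate unshared component.

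## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The matrix Bernstein inequality [15] states the following. If independent centered matrices $A_t$ of size at most $n$ satisfy $\|A_t\|\le a$, and both $\|\sum\mathbb EA_tA_t^T\|$ and $\|\sum\mathbb EA_t^TA_t\|$ are at most $v$, then w.h.p. $\|\sum A_t\|\le C(\sqrt{v\log n}+a\log n)$.

Put $\delta=nn'\log n/m^2+n/m$. By Chernoff bounds, w.h.p. each row of $\hat Y$ receives at most $2m/n$ samples, and each column at most $C(\log n+m/n')$. The squared operator norm is at most the product of the largest absolute row and column sums. Hence both $W=\hat Y$ and $W=Y$ satisfy
$$\frac nm\|W\|^2\le C\bar z^2\delta,\qquad\frac{\sqrt{nn'}}m\max_j\|We_j\|\le C\bar z\delta.$$
For fixed $W$ with these bounds, $(\hat Y'-Y)W^T$ is a centered sum of the terms $(\sqrt{nn'}/m)z\,e_i(We_j)^T$. Bernstein's inequality applies with $a\le C\bar z^2\delta$ and
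$$v\le\frac{\bar z^2}m\max(\|W\|_F^2,\ n\|W\|^2)\le C\bar z^4\delta.$$
Apply this to both terms of $\hat Y'\hat Y^T-YY^T=(\hat Y'-Y)\hat Y^T+Y(\hat Y-Y)^T$. The lemma follows, since $\delta$ can be made smaller than any fixed power of $1/\log n$. ∎

*Proof of Lemma 2.* Let $\Pi_1,\Pi_2,\dots$ be the coordinate projectors onto the classes of indices with equal $\hat E_i$. By passing to subsequences, assume that the number of classes is constant and that their frequencies and values converge. The limiting frequencies are positive.

Fan, Sun and Wang [16] prove the following. If normalized traces and norms of all polynomials in a deterministic family converge to those of elements of an algebra with a faithful trace, the same holds after adjoining a GOE matrix, whose limit is a free semicircular element.

Realize $P_0$ as the range projector of an $n\times K'$ Gaussian matrix $N$. Regard $N$ as an off-diagonal block of a GOE matrix of size $n+K'$. Since $\kappa<1$, the nonzero eigenvalues of $NN^T/n$ stay in a compact subset of $(0,\infty)$. So w.h.p. $P_0$ is a fixed continuous function of $NN^T/n$, and traces and norms of polynomials in $P_0$ and the $\Pi_j$ converge. In the limit, $P_0$ is free from the $\Pi_j$, by asymptotic freeness under Haar orthogonal conjugation [17]. Norm convergence extends to matrix coefficients. We may thus bound the norm in the reduced free product, whose trace we denote by $\varphi$.

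(i) We use the standard argument for Haagerup-type inequalities [18]. Write the limiting word as $a_1\cdots a_{2\ell}$. Its letters are centered $r\times r$ matrices over the two algebras, taken alternately. On the free product Hilbert space, let $\pi_j$ project onto the words that begin in the algebra of $a_j$. Then $\pi_j\pi_{j+1}=0$, and $\pi_j^\perp a\pi_j^\perp=\varphi(a)\pi_j^\perp$ for $a$ in that algebra. Hence
$$a_j=c_j+d_j+c_j^*,\qquad c_j=\pi_ja_j\pi_j^\perp,\quad d_j=\pi_ja_j\pi_j.$$
In a nonzero product, only $c_{j+1}^*$ can follow $d_j$ or $c_j^*$. This leaves $4\ell+1$ terms. Each is a string of $c$'s, then at most one $d$, then a string of $c^*$'s.

For a scalar matrix $M$, we have $c_j^*Mc_j=\Psi_j(M)\pi_j^\perp$, where $\Psi_j(M)=\varphi(a_jMa_j)$ entrywise. On matrices with the Frobenius norm, $\Psi_j$ has norm $\kappa(1-\kappa)$ for a letter $\mathbf J_0$, and at most $\hat w$ for a letter $\mathbf E$. By iteration, the squared norm of a string of $c$'s or of $c^*$'s is at most $\sqrt r$ times the product of these numbers. Since $\|d_j\|\le C$, each term has norm at most $C(\kappa(1-\kappa)\hat w)^{\ell/2}$.

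(ii) Absorb outer factors $\mathbf E$ into $u,v$, and expand in the coordinates of $\mathbb R^r$. It suffices to treat $W=J_0\Delta_1J_0\cdots\Delta_tJ_0$ with $t\ge0$, where $J_0=P_0-\kappa I$ and the $\Delta$'s are traceless combinations of the $\Pi_j$.

The matrix $\mathbb EW$ commutes with all orthogonal maps that preserve each class. Therefore
$$\mathbb EW=\sum_j\frac{\mathbb E\operatorname{tr}(\Pi_jW)}{\operatorname{tr}\Pi_j}\,\Pi_j.$$
Write $\Pi_j$ as a scalar plus a centered element. Freeness then shows that each coefficient tends to zero. Finally, $u^TWv$ is an $O(1)$-Lipschitz function of a Haar matrix in $SO(n)$, so its variance is $O(1/n)$. ∎

## Appendix B: Proof of Theorem 1

Condition every noise variable on $|g|\le\log n$. This changes the law of the data by $o(1)$ in total variation. The noise stays centered, and its variance changes by less than any power of $1/n$.

By (A1), all rows have norm $O(\log n)$ and bounded empirical moments, so $y=\tilde O(1)$. Put $X_d=[X_{1d},\dots,X_{Bd}]$. Hoeffding's inequality for the signs gives, w.h.p.,
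$$X_d^TX_d/n=I+O(n^{-1/3}).\tag{11}$$
We have $\mathcal T=[\![\mathcal G;X_1,\dots,X_D]\!]$ with $\mathcal G$ block diagonal, and $\|\mathcal T\|_F^2\asymp n^D$.

Choose $\kappa_0$ below every positive $\kappa^*_{bd}$. Enlarging the subspaces preserves the model and the informative pairs. We may thus assume $0<\kappa_d<1$ for those pairs.

### 1) Magnitudes

For the triples $(\omega_d,\omega_{d'},y^2-\sigma^2)$, the quantity $nY_{ij}$ is, up to a negligible error, the mean of $\mathcal T^2$ over the other $D-2$ indices. By (11),
$$nY_{ij}=\sum_b\|\mathcal G_b\times_dx_{bdi}^T\times_{d'}x_{bd'j}^T\|_F^2+O(n^{-1/4}).$$
There are no cross terms because $D\ge3$: different components occupy disjoint core coordinates in the remaining modes.

Let $W_{bd}$ have rows $x_{bdi}x_{bdi}^T/\sqrt n$, written in an orthonormal basis of the symmetric matrices. Put $W_d=[W_{1d},\dots,W_{Bd}]$. Then $Y=Y_{d'}+O(n^{-1/4})$, where $Y_{d'}=W_d(\bigoplus_b\Phi_b^{dd'})W_{d'}^T$.

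Condition (A2) says that $W_{d'}^TW_{d'}\succeq I/\mu$. So $\sum_{d'}Y_{d'}Y_{d'}^T$ has rank at most $p$, and it dominates $cW_{bd}W_{bd}^T$ if $d$ is regular for $b$. Lemma 1 and (2) give the following w.h.p., for every regular pair. For every quadratic form $q$ with bounded coefficients, there are bounded numbers $\alpha_l$ with
$$\operatorname{avg}\Big(q(x_{bdi})-\sum_l\alpha_lf_l(i)\Big)^2\le C\log^{-5}n.\tag{12}$$

### 2) Probes

Say that $(b,d)$ is *covered* if, for every unit vector $a$, some probe $g$ of mode $d$ satisfies
$$|\operatorname{avg}g_i\langle a,x_{bdi}\rangle|\ge c.$$
We show that every informative regular pair is covered w.h.p. after Step 2. Drop the indices $b,d$. Note that
$$\kappa<\frac w{1+w}\iff(1-\kappa)w>\sqrt{\kappa(1-\kappa)w}.\tag{13}$$
The two sides of the last inequality will be the growth rates of signal and noise in (6). Constants do not depend on $\eta,\ell$ until these are chosen.

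**A good guess.** By (12), for small $\eta$ some choice of $C_0,\dots,C_p$ approximates $(E_i)$ within $C\eta$ in root mean square. Rounding preserves this, because $\operatorname{dist}(E_i,\mathcal N)\le\eta+\eta\|E_i\|_F^2$. Removing rare values changes at most $\eta^4n$ blocks, each by at most $2/\eta$. The subtracted average is $O(\eta)$, because $\operatorname{avg}E_i\to0$. For this guess,
$$\operatorname{avg}\|\hat E_i-E_i\|_F^2\le C\eta^2.\tag{14}$$
The blocks $\hat E_i$ are independent of $N_d$. Conditionally on everything except $N_d$, Lemma 2 therefore applies to the projector $P_0$ onto the columns of $N_d$, with $\hat w=w+C\eta$.

**Noise.** The difference $P_d-P_0$ has rank $R_d$. Hence $\mathbf M-(\mathbf J_0\mathbf E)^\ell$ is within $o(1)$ of a matrix of rank at most $\ell R_dr$. If $V$ is the singular space computed in Step 2, then
$$\|(I-P_V)\mathbf M\|\le C_\eta\ell\,\big(\kappa(1-\kappa)(w+C\eta)\big)^{\ell/2}+o(1).\tag{15}$$

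**Signal.** Let $U=[\Xi_{1d},\dots,\Xi_{Bd}]/\sqrt n$ and $\mathbf U=U\otimes I_r$. We have $U^TU\to I$ and $U^T(I-P_0)U\to(1-\kappa)I$. The identity
$$P_d=P_0+(I-P_0)U\big(U^T(I-P_0)U\big)^{-1}U^T(I-P_0)$$
gives
$$\mathbf J=(1-\kappa)\mathbf U\mathbf U^T+\mathbf J_0-\mathbf J_0\mathbf U\mathbf U^T-\mathbf U\mathbf U^T\mathbf J_0+\frac{\mathbf J_0\mathbf U\mathbf U^T\mathbf J_0}{1-\kappa}+o(1).$$
Let $t$ have bounded norm and be independent of $N_d$. Substitute this expression into $t^T\mathbf M\mathbf U$, and cut each term at every $\mathbf U\mathbf U^T$. Any piece containing $\mathbf J_0$ tends to zero by Lemma 2(ii). Only one term remains:
$$t^T\mathbf M\mathbf U=(1-\kappa)^\ell\,t^T\mathbf U\,\mathbf K^\ell+o(1),\qquad\mathbf K=\mathbf U^T\mathbf E\mathbf U.\tag{16}$$

We now choose $t$. The symmetric operator $\operatorname{avg}E_i\otimes E_i$ has an eigenvalue $\lambda$ with $|\lambda|\to w>0$. Write a unit eigenvector as a matrix $M$, so that $\operatorname{avg}E_iME_i=\lambda M$ and $\|M\|_F=1$. Since $ME_i=M\Gamma(x_ix_i^T-I)\Gamma$, we have $\|M\Gamma\|_F\ge c$.

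Pad this eigenvector with zeros on the other components. This gives a unit vector $v$ with $(\mathbf Uv)_i=M\xi_i/\sqrt n$, where $\xi_i$ is row $i$ of $\Xi_{bd}$.

By (14) and the Cauchy–Schwarz inequality, replacing $\hat E_i$ by $E_i$ changes $\mathbf K$ by $O(\eta)$. After this replacement, $\mathbf K$ is within $o(1)$ of its mean over the signs and the $Z$'s, by Chebyshev's inequality. That mean is block diagonal across components. Its block $b$ is $\operatorname{avg}(I+E_i)\otimes E_i=\operatorname{avg}E_i\otimes E_i+o(1)$. Thus
$$\|\mathbf Kv-\lambda v\|\le C\eta.\tag{17}$$

For a unit vector $a$, set
$$t_i=\langle a,x_i\rangle^2M\Gamma x_i/\sqrt n.$$
These vectors are bounded combinations of finitely many vectors of bounded norm. So (16) and the limit below are uniform in $a$. Applying (A2) to $(aa'^T+a'a^T)/2$ gives $\operatorname{avg}\langle a,x_i\rangle^2\langle a',x_i\rangle^2\ge\|a'\|^2/(2\mu)$ for all $a'$. Therefore
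$$t^T\mathbf Uv=\operatorname{avg}\langle a,x_i\rangle^2\|M\Gamma x_i\|^2+o(1)\ge c.\tag{18}$$

Let $\Pi$ be the spectral projector of $\mathbf K$ for eigenvalues of modulus at least $w-\sqrt\eta$. By (17), $\|(I-\Pi)v\|\le C\sqrt\eta$. For small $\eta$, (18) then gives $\|\Pi\mathbf U^Tt\|\ge c/2$. By (16),
$$\|t^T\mathbf M\mathbf U\|\ge c\,\big((1-\kappa)(w-\sqrt\eta)\big)^\ell-o(1).\tag{19}$$

**Comparison.** By (13), we can choose $\eta$ small and then $\ell$ large so that the bound (19) exceeds twice $\|t\|\|\mathbf U\|$ times the bound (15). One choice serves all informative pairs. Since $\|\mathbf M\|$ is bounded, it follows that $\|P_Vt\|\ge c$ for all $a$, with a new constant $c$.

Consequently some column $u$ from Step 2 and some coordinate $j$ satisfy
$$\big|\operatorname{avg}\sqrt n\,u_i\,q(x_i)\langle a,x_i\rangle\big|\ge c,\qquad q(x)=\langle a,x\rangle(M\Gamma x)_j.$$
We make three replacements in turn.

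- Replacing $\sqrt n\,u$ by $[\sqrt n\,u]_\tau$ costs $O(\log^3n/\tau)$, by (1).
- Replacing $q(x_i)$ by $\sum_l\alpha_lf_l(i)$ costs $O(\log^{-3/2}n)$, by (12) and Cauchy–Schwarz.
- Replacing each $f_l$ by $[f_l]_{\tau^2}$ costs $O(\log n/\tau)$, by (1).

All three errors vanish. Hence $(b,d)$ is covered.

### 3) Factor spaces and projection

There are $O(1)$ probes, each with entries $\tilde O(1)$. So Lemma 1 applies to (7), conditionally on the probes. Let $\mathcal G_g$ be $\mathcal G$ contracted with $X_{d'}^Tg_{d'}/n$ in every mode $d'\notin S$. The matrix $Y$ for (7) is
$$Y=\frac{X_d}{\sqrt n}\,(G_g)_{(d)}\Big(\bigotimes_{d'\in S\setminus\{d\}}\frac{X_{d'}}{\sqrt n}\Big)^T.$$
By (11), $YY^T\succeq(c/n)X_d(G_g)_{(d)}(G_g)_{(d)}^TX_d^T$. The middle product is block diagonal, because $|S|\ge2$.

Suppose that $(b,d')$ is covered for all $d'\notin S$. Then $\sum_g(X_{bd'}^Tg/n)(X_{bd'}^Tg/n)^T\succeq cI$ in each such mode. Summed over all choices of probes, block $b$ therefore dominates $c\,(G_b)_{(d)}(G_b)_{(d)}^T\succ0$.

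The matrix estimated in Step 3 thus dominates $cX_{bd}X_{bd}^T/n$, and it has rank at most $R_d$. By (2),
$$\|(I-P_{V_d})X_{bd}\|=o(\sqrt n).\tag{20}$$
By (20) and (1), the new probes cover $(b,d)$.

Each component starts with at most $k$ uncovered modes, and some $S$ contains all of them. After the first run of Step 3, every pair is therefore covered. After the second run, (20) holds for every pair.

It follows that the bias in Step 4 is $o(n^{D/2})$. The total variance of the projected sample tensor is at most $\tilde O(n^D\prod_dR_d/m')=o(n^D)$. ∎

## Appendix C: Proof of Theorem 2

### 1) One subspace

Fix $d\in S$ and drop the indices $b,d$. Let $p_\nu$ be the orthonormal Hermite polynomials in the entries of $H$. Define
$$\mathcal K(s,s')=\sum_{|\nu|\le L}\mathbb E[p_\nu(H)\mid s]\;\mathbb E[p_\nu(H)\mid s'].$$
For independent uniform sign vectors $s,s'$, put
$$B_t=\mathbb E\Big[\Big(\frac{\langle s,s'\rangle}n\Big)^t\mathcal K(s,s')\Big]=n^{-t}\sum_{i_1,\dots,i_t}\sum_{|\nu|\le L}\big(\mathbb E[s_{i_1}\cdots s_{i_t}p_\nu(H)]\big)^2\ge0.$$
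We will prove that, for $0\le\lambda\le\sqrt L$,
$$\mathbb E\big[e^{\lambda\langle s,s'\rangle/\sqrt n}\,\mathcal K(s,s')\big]\le Ce^{C\lambda^2}.\tag{21}$$
The left side equals $\sum_t(\lambda\sqrt n)^tB_t/t!$. Taking $\lambda=\sqrt t$ then gives
$$B_0\le C,\qquad B_t\le C(Ct/n)^{t/2}\quad(1\le t\le L).\tag{22}$$
If $\Gamma=0$, then $\mathcal K=1$ and (21) is immediate. Assume therefore that $\kappa>\kappa^*$.

**Hermite expansion.** Let $K'=(\kappa+o(1))n$ be the number of columns of $H$, and let $Q$ consist of the first $r$ columns of $O$. Given $s$ and $Q$, the rows of $H$ are independent. Row $i$ has the law of $\rho Q\xi_i+(I-QQ^T)g_i$, with $g_i$ standard Gaussian.

Write $\operatorname{He}_j(u)=\mathbb E_g(u+\sqrt{-1}\,g)^{\otimes j}$ for the Hermite tensor. Its generating function shows that the mean of $\operatorname{He}_j/\sqrt{j!}$ at row $i$ is $s_i^jQ^{\otimes j}a_{ij}$, where
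$$a_{ij}=\frac1{\sqrt{j!}}\,\mathbb E_z\operatorname{He}_j\big(\rho\Gamma\bar x_i+\rho(I-\Gamma^2)^{1/2}z\big),\qquad z\sim N(0,I_r).$$
Minkowski's inequality and $j!\ge(j/e)^j$ give $\|a_{ij}\|_F\le\beta_i^j$, with $\beta_i=\sqrt e(\|\bar x_i\|+2\sqrt r)$. Moreover, $a_{i0}=1$ and $a_{i2}=A_i/\sqrt2$, where $A_i=\rho^2E_i-(1-\rho^2)I$.

Since $\operatorname{avg}E_i\to0$, the choice of $\rho$ in (8) yields
$$\|\operatorname{avg}A_i\otimes A_i\|\le\rho^4w+(1-\rho^2)^2+o(1)=\frac w{1+w}+o(1)=\kappa^*+o(1).\tag{23}$$

Let $\Lambda=Q^TQ'$, with $Q'$ an independent copy of $Q$. Put $\phi_{ij}(\Lambda)=\langle a_{ij},\Lambda^{\otimes j}a_{ij}\rangle$ and $\vartheta=\lambda/\sqrt n$. Averaging over the signs, the left side of (21) equals $\sum_{j\le L}\mathbb EF_j(\Lambda)$. Here $F_j$ is the homogeneous part of degree $j$ of
$$F(\Lambda)=(\cosh\vartheta)^n\prod_i(1+u_i),\qquad u_i=\sum_{j\ge2\text{ even}}\phi_{ij}(\Lambda)+\tanh\vartheta\sum_{j\text{ odd}}\phi_{ij}(\Lambda).$$

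**A bound near zero.** Let $\Lambda$ be complex, with $\|\Lambda\|_F\le\varepsilon:=\log^{-3}n$. Then $\beta_i^2\|\Lambda\|_F\le1/2$, so the series converge. Both $|u_i-\phi_{i2}|$ and $|u_i|^2$ are at most
$$C\big(\vartheta\beta_i^2\|\Lambda\|_F+\beta_i^8\|\Lambda\|_F^4\big).$$
Also $\phi_{i2}=\frac12\operatorname{tr}(A_i\Lambda A_i\Lambda^T)$. Use $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$, together with (23) and (A1), to get
$$\log|F(\Lambda)|\le\frac{\lambda^2}2+\frac{(\kappa^*+o(1))n}2\|\Lambda\|_F^2+C\lambda\sqrt n\,\|\Lambda\|_F.$$
Fix $\kappa^*<\kappa'<\kappa''<\kappa$. For large $n$, we obtain
$$|F(\Lambda)|\le\exp\big(C\lambda^2+\kappa'n\|\Lambda\|_F^2/2\big)\qquad(\|\Lambda\|_F\le\varepsilon).\tag{24}$$

**Integration.** The random matrix $\Lambda$ is distributed as an $r\times r$ corner of a Haar matrix in $O(K')$. Its density on $\{\|\Lambda\|\le1\}$ is proportional to $\det(I-\Lambda^T\Lambda)^{(K'-2r-1)/2}$ [19]. The integral of this function over $\|\Lambda\|_F\le n^{-1/2}$ is at least $cn^{-r^2/2}$. So the density is at most $Cn^{r^2/2}\exp(-(K'-2r-1)\|\Lambda\|_F^2/2)$, and
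$$\mathbb E\exp(\kappa''n\|\Lambda\|_F^2/2)\le C.\tag{25}$$

Put $\zeta=\sqrt{\kappa''/\kappa'}>1$. If $\|\Lambda\|_F\le\varepsilon/\zeta$, apply Cauchy's estimate to $z\mapsto F(z\Lambda)$ on $|z|=\zeta$. By (24),
$$|F_j(\Lambda)|\le\zeta^{-j}\exp(C\lambda^2+\kappa''n\|\Lambda\|_F^2/2).$$
By (25), this region contributes at most $Ce^{C\lambda^2}$ in total.

The complementary event has probability at most $C\exp(-cn/\log^6n)$, again by (25). On it, use $\|\Lambda\|_F\le\sqrt r$ and Cauchy's estimate on $|z|=(rn)^{-1/2}$. This gives $|F_j(\Lambda)|\le C(rn)^{j/2}e^{C\lambda^2}$. Since $L\le n/\log^8n$, the contribution is $o(e^{C\lambda^2})$. This proves (21).

### 2) Adding the samples

Let $\chi_\omega=\prod_{d\in S}s_{bd\omega_d}$. Given the hidden signs, the density of one sample relative to its null law is
$$1+\chi_\omega\psi(\omega,y),\qquad\psi(\omega,y)=\tanh\frac{\bar{\mathcal T}_b(\omega)(y-\mathcal T'(\omega))}{\sigma^2}.$$
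Under $\mathbb Q$, we have $\mathbb E[\psi\mid\omega]=0$ and $|\psi|\le1$.

Let $\psi_{j,\omega}$ be $\psi$ evaluated at sample $j$, multiplied by the indicator that this sample has position $\omega$. Consider the functions
$$\prod_{d\in S}p_{\nu_d}(H_d)\prod_{j\in J}\psi_{j,\omega^j},\tag{26}$$
indexed by multi-indices $\nu_d$, sets $J\subseteq[m]$ and positions $(\omega^j)_{j\in J}$. They are orthogonal under $\mathbb Q$, with squared norms at most $n^{-D|J|}$.

Expand $f$ in Hermite polynomials, and expand the product of the sample densities. This writes $\mathbb E_{\mathbb P}f$ as the $\mathbb Q$-inner product of $f$ with a combination of the functions (26). The coefficients are
$$\prod_{d\in S}\mathbb E_{\mathbb P}\Big[p_{\nu_d}(H_d)\prod_{j\in J}s_{bd\omega^j_d}\Big].$$
Only terms with $|J|\le L$ and all $|\nu_d|\le L$ contribute. Write $B_t^{(d)}$ for $B_t$ in mode $d$. Cauchy–Schwarz and (22) give
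$$\frac{(\mathbb E_{\mathbb P}f)^2}{\mathbb E_{\mathbb Q}f^2}\le\sum_{t=0}^L\binom mt\prod_{d\in S}B_t^{(d)}\le C+C\sum_{t=1}^L\Big(\frac{Cm\,t^{h/2-1}}{n^{h/2}}\Big)^t.$$
The sum is bounded when $c$ is small. This proves (a).

### 3) From completion to testing

Compute the $P_d$ and run the estimator, within its time bound, on $m$ samples. Clip its entries at a polylogarithmic upper bound for $\max_\omega|\mathcal T(\omega)|$. Under $\mathbb P$, this does not increase its error. Then average $(y-\hat{\mathcal T}(\omega))^2-\sigma^2$ over $n$ fresh samples.

By Chebyshev's inequality, the average is within $o(1)$ of its conditional mean. Under $\mathbb P$, that mean is w.h.p. at most $(1-\delta)\|\mathcal G_b\|_F^2+o(1)$. Under $\mathbb Q$, the fresh signs make it equal to
$$n^{-D}\big(\|\mathcal T'-\hat{\mathcal T}\|_F^2+\|\bar{\mathcal T}_b\|_F^2\big)\ge\|\mathcal G_b\|_F^2-o(1).$$
Thresholding at $(1-\delta/2)\|\mathcal G_b\|_F^2$ proves (b). ∎

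## Appendix D: Proof of Theorem 3

We use the squared-response initialization familiar from phase retrieval [20]. Truncate the noise as in Appendix B. Fix $d$, let $A$ be an orthonormal basis matrix of the side subspace, and put $a_i=\sqrt n\,A^Te_i$. Form
$$\hat\Sigma=\frac1m\sum y^2\,(a_{\omega_d}a_{\omega_d}^T-I).$$

Write $P_d=UU^T+U'U'^T$, where $U=X_d(X_d^TX_d)^{-1/2}$. Given the tensor, $U'$ may be taken to be a uniform orthonormal frame orthogonal to $U$. W.h.p. all entries of $U$ and $U'$ are $O(\sqrt{\log n/n})$, so $\|a_i\|^2\le CK\log n$. Bernstein's inequality gives
$$\|\hat\Sigma-\mathbb E\hat\Sigma\|=\tilde O\big(\sqrt{K/m}+K/m\big)=o(1),$$
where the expectation is over the samples.

Let $x_i$ be the rows of $X_d$. Then $\mathbb E[y^2\mid\omega_d=i]=x_i^TM_nx_i+\text{const}$, where $M_n\to M=G_{(d)}G_{(d)}^T\succ0$. Hence $A(\mathbb E\hat\Sigma)A^T=P_d\Delta P_d$, where $\Delta$ is the diagonal matrix of the centered values $x_i^TM_nx_i$. It is traceless, and $\|\Delta\|=O(\log n)$. The law of large numbers gives
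$$U^T\Delta U\to\mathbb E[(x^TMx-\operatorname{tr}M)xx^T]=2M.$$

For a fixed unit vector $v$, the vector $U'v$ is uniform on the unit sphere of $U^\perp$. Thus $U^T\Delta U'v$ has mean zero, and $v^TU'^T\Delta U'v$ has mean $O(1/n)$. Concentration on the sphere and a $1/4$-net of size at most $9^K$ give
$$\|U^T\Delta U'\|+\|U'^T\Delta U'\|\le C\|\Delta\|\sqrt{(K+\log n)/n}=o(1).$$
So $A\hat\Sigma A^T=2UMU^T+o(1)$. By (2), its top $R_d$ singular vectors span a space $V_d$ that satisfies (20). Doing this in every mode and applying Step 4 to a fresh batch completes the proof. ∎
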